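# A Two-Thirds Law For The Cost Of Missed-Thrust Robustness In Low-Thrust Rendezvous

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the leading-order cost of guaranteeing a rendezvous against missed thrust events of small total duration $\delta$. The spacecraft moves in two or more dimensions, in a nonlinear gravity field with bounded first and second derivatives. Its thrust acceleration has a constant magnitude bound, and it must match the position and velocity of an unpowered target exactly. For almost every initial state from which the target is reachable, the least guaranteed flight time exceeds the outage-free optimum by $\frac23\delta\ln(1/\delta)+O(\delta)$. The coefficient is independent of the field and the thrust level, and it is the same for one outage as for arbitrarily many. With the coefficient multiplied by the marginal cost of time, the law extends to weighted time–fuel costs whose optimal solutions end in a turning burn. Under a further regularity condition it also holds for fixed-deadline minimum-fuel problems. In these settings we find, up to $O(\delta)$, the optimal cost for every closed set of outage start times. Of order $\ln^2(1/\delta)$ scenarios are necessary and sufficient to reproduce the fully robust cost to that accuracy. A constant duty cycle with a terminal coast costs at least a multiple of $\delta^{2/3}$.

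## Nomenclature

| Symbol | Meaning |
|---|---|
| $q,\ \xi=(q,\dot q),\ u$ | relative position, state, thrust acceleration |
| $T,\ s$ | deadline, time-to-go |
| $\delta,\ S$ | total outage duration, set of outage start times |
| $p,\ e$ | primer vector, unit direction |
| $\alpha,\ H$ | bounds on first and second derivatives of the field |
| $\kappa$ | marginal cost of flight time |
| $\ell,\ L$ | $\delta^{1/3}$ and $\ln(\ell/\delta)=\frac23\ln(1/\delta)$ |
| $V_0,\ V_{\rm one},\ V_{\rm many}$ | optimal cost with no, one, or arbitrarily many outages |

## I. Introduction

Low-thrust spacecraft burn for long periods, and safe-mode entries regularly interrupt those burns [1]. Such an interruption is a *missed thrust event* (MTE). Missions protect themselves by spending time and propellant on margin, so a designer needs to know how much margin is unavoidable and where it belongs.

*Missed thrust analysis* evaluates a given trajectory and adds margin afterward, usually as a reduced duty cycle or a forced coast [2, 3]. *Missed thrust design* optimizes the reference together with its recoveries. Deterministic versions impose recovery at selected outage times [4–6]. Stochastic versions treat one random failure [7] or, more recently, Markov sequences of failures [8, 9]. Shibukawa et al. [9] found numerically that their optimizer lowers the thrust near arrival and outperforms both traditional margins. Guaranteed control under a breakdown at an unknown time has also been studied in differential game theory [10, 11].

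Our starting point is the bi-level formulation of Sinha and Beeson [12], which treats one outage at one start time. They bound the outage duration for which a linearized recovery model is valid, and they point out that this bound does not characterize recoverability. They also identify the central difficulty of deterministic design: full protection involves infinitely many scenarios, while a computation can include only a few. To our knowledge, no earlier work determines even the order of the cost of full protection, or how much of it a finite set of scenarios detects.

We answer both questions for small $\delta$. The contributions are as follows.

1. When the outage-free optimum ends in a turning burn (with an additional regularity condition for fixed deadlines), we prove matching bounds on the robust cost for any closed set of start times. The lower bound needs only one outage. The upper bound is an explicit causal policy for the nonlinear dynamics that tolerates any number.
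2. For minimum time, we prove that the turning condition holds outside a set of initial states of measure zero.
3. Under the assumptions of the first item, we identify the best placement of scenarios and the throttle profile that every nearly optimal reference must follow. We also show that constant duty cycles lose by a power of $\delta$.

The proofs use Lawden's primer vector [13]. Lemma 1 is related to the reaction-time braking distance of car-following theory [14]. Combining corrections convexly is an idea from vertex control [15] and disturbance feedback [16].

Section II states the problem, and §III explains the mechanism. Section IV contains the theorems and proofs, §V their consequences for design, and §VI the conclusions.

## II. Problem Formulation

Let $q\in\mathbb R^d$, $d\ge2$, be the position relative to an unpowered target, in non-rotating axes. Choose the length unit so that the maximum thrust acceleration is one:
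$$\ddot q=f(t,q)+u,\qquad |u|\le1,\qquad f(t,0)=0,\qquad \xi(0)=\xi_0\ne0. \tag{1}$$
Controls are measurable. A rendezvous with deadline $T$ means $\xi(T)=0$. Early arrival is allowed, since zero thrust keeps the spacecraft at the target. As in [12], the cost is
$$J(T,u)=w_tT+w_u\int_0^T|u|\,dt. \tag{2}$$
We consider two cases.

- **Free time.** The designer chooses $T$ before departure, with $w_t>0$ and $w_u\ge0$. Minimum time is the case $w_t=1$, $w_u=0$.
- **Fixed deadline.** $T$ is prescribed, $w_t=0$, and $w_u=1$.

Let $V_0$ be the optimal cost without outages.

A *scenario set* is a closed set $S\subset[0,\infty)$ of times-to-go at which an outage may begin. The choice $S=[0,\infty)$ allows every start time. For $\sigma\in S$, put $O_\sigma=[T-\sigma,T-\sigma+\delta]\cap[0,T]$.

**One outage.** A reference $u^\dagger$ that achieves the rendezvous is *recoverable* if, for every $\sigma\in S$, some control $u^\sigma$ agrees with $u^\dagger$ before $T-\sigma$, vanishes on $O_\sigma$, and achieves the rendezvous at $T$. Let $V_{\rm one}(\delta,S)$ be the infimum of $J(T,u^\dagger)$ over recoverable references. The propellant used by the recoveries is not charged.

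**Arbitrarily many outages.** An *outage set* is any measurable $O\subset\bigcup_{\sigma\in S}O_\sigma$ of measure at most $\delta$. A *policy* assigns to each outage set a control $u^O$ that vanishes on $O$ and achieves the rendezvous at $T$. It must be causal: $u^O=u^{O'}$ on $[0,t]$ whenever $O\cap[0,t)=O'\cap[0,t)$. Let $V_{\rm many}(\delta,S)$ be the infimum of $\sup_OJ(T,u^O)$ over policies and permitted deadlines.

Taking $u^\dagger=u^{\emptyset}$ shows that $V_{\rm one}\le V_{\rm many}$.

## III. Methodology

This section is motivation and is not used in the proofs.

An outage at time-to-go $s$ in the final burn moves the predicted arrival point along the thrust axis by about $\delta s$. One remedy is to brake harder afterward. The unused throttle $m$ must then satisfy $\int_0^s s'm(s')\,ds'\ge\delta s$. The cheapest profile that does so for all $s$ is $m=\delta/s$.

If the thrust direction is turning, there is a second remedy. Steering by an angle $\theta$ moves the arrival point along the thrust axis by order $\theta s^3$, with a cosine loss of order $\theta^2s$. Cancelling $\delta s$ in this way costs order $\delta^2/s^3$, which is $O(\delta)$ once $s\ge\delta^{1/3}$. At the other extreme, a time margin of order $\delta$ handles $s\lesssim\delta$.

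The reserve is therefore needed only between these scales, and it costs
$$\int_\delta^{\delta^{1/3}}\frac{\delta}{s}\,ds=\frac23\,\delta\ln\frac1\delta .$$
The lower bound shows that no other maneuver is cheaper. The upper bound constructs a correction for one impulsive error and superposes such corrections, treating the nonlinear terms as further small errors.

## IV. Theoretical Results: The Cost Of Robustness

### A. Mathematical Preliminaries

#### 1. Additional Notation

Dots denote derivatives in $t$. On a final interval we write functions in terms of the time-to-go $s$. Constants $C$ may change from line to line and never depend on $\delta$ or $S$. Define
$$\lfloor s\rfloor_S=\max\big(\{0\}\cup(S\cap[0,s])\big),\qquad \Lambda(\delta,S)=\int_\delta^{\ell}\frac{\lfloor s\rfloor_S}{s^2}\,ds. \tag{3}$$
Then $0\le\Lambda\le L$, and $\Lambda=L$ for $S=[0,\infty)$.

A *primer* along a trajectory is a nontrivial solution of
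$$\ddot p=A(t)^\top p,\qquad A(t)=\nabla_qf(t,q(t)). \tag{4}$$
A rendezvous at $\bar T\ge1/\Gamma$ ends with a **$\Gamma$-regular burn** if $u=p/|p|$ on $[\bar T-1/\Gamma,\bar T]$ for a primer with the following properties: $|p(\bar T)|=1$, $|\dot p(\bar T)|\le\Gamma$, and the component of $\dot p(\bar T)$ orthogonal to $p(\bar T)$ has length at least $1/\Gamma$. A **turning burn** is one that is $\Gamma$-regular for some $\Gamma$. Equivalently, it is a final burn along a primer for which $p(\bar T)$ and $\dot p(\bar T)$ are linearly independent.

#### 2. Assumptions

- **(A1)** The field $f$ and its first two $q$-derivatives are continuous, with $\|\nabla_qf\|\le\alpha$ and $\|\nabla_q^2f\|\le H$.
- **(A2)** $V_0<\infty$, and every optimal outage-free solution ends with a turning burn at its deadline.
- **(A3)** *(Fixed deadline only.)* There is a $\Gamma$ such that, for each deadline $T'\in[T-1/\Gamma,T]$, some optimal outage-free solution ends at $T'$ with a $\Gamma$-regular burn. The optimal fuel satisfies $\Phi(T')=V_0+\kappa(T-T')+O((T-T')^2)$ with $\kappa>0$.

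In the free-time case, set $\kappa=w_t$.

We use three classical facts under (A1) [17]. On a bounded interval, any sequence of controls has a weak-* convergent subsequence, along which the trajectories converge uniformly if their initial states converge. If the target is reachable, a time-optimal control exists. Every time-optimal control equals $p/|p|$ almost everywhere for some primer.

We also use two estimates on an interval of length $s_1$ with $\alpha s_1^2\le1$. Suppose $x$ and $\dot x$ vanish at its start and $|\ddot x|\le\alpha|x|+|h|$. Suppose $q$ solves (1) and reaches the target at its end. Integrating twice gives
$$\sup|x|\le2\int s|h|\,ds,\qquad |q(s)|\le s^2. \tag{5}$$

### B. Main Theorems

**Theorem 1 (Cost Of Robustness).** *Assume (A1) and (A2), and also (A3) if the deadline is fixed. There are $C,\delta_0>0$ such that, for all $0<\delta<\delta_0$ and every scenario set $S$,*
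$$V_0+\kappa\delta\Lambda(\delta,S)-C\delta\le V_{\rm one}(\delta,S)\le V_{\rm many}(\delta,S)\le V_0+\kappa\delta\Lambda(\delta,S)+C\delta. \tag{6}$$
*In particular, when outages may begin at any time, both values equal*
$$V_0+\tfrac23\,\kappa\,\delta\ln(1/\delta)+O(\delta). \tag{7}$$

*Proof.* Suppose the lower bound fails. Then there are $\delta_j\to0$, sets $S_j$, and recoverable references with costs
$$V_0\le J_j\le V_0+\kappa\delta_j\Lambda_j-j\delta_j .$$
Thus $J_j\to V_0$. Along a subsequence, Lemmas 3 and 1 give
$$J_j-V_0\ge\kappa(1-C\ell_j)(\delta_j\Lambda_j-C\delta_j).$$
Since $\ell_j\Lambda_j$ is bounded, this is a contradiction.

For the upper bound, Lemma 7 makes a rendezvous robust at the price of a delay $D\le\delta\Lambda+C\delta$ and extra fuel at most $C\delta$. In the free-time case, apply it to an optimal solution. In the fixed-deadline case, apply it to the solution with deadline $T-D$ provided by (A3). The resulting cost is at most $\Phi(T-D)+C\delta\le V_0+\kappa D+C\delta$. ∎

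**Theorem 2 (Two-Thirds Law For Minimum Time).** *Assume only (A1). There is a set $E\subset\mathbb R^{2d}$ of Hausdorff dimension at most $d+1$, and hence of measure zero, with the following property. For every $\xi_0\notin E$ from which the target is reachable, with minimum time $T_0$, the least flight time that can be guaranteed against outages of total duration $\delta$ is*
$$T_0+\tfrac23\,\delta\ln(1/\delta)+O(\delta).$$
*The same expansion holds for a single outage of duration $\delta$ at an unknown time.*

*Proof.* Let $E$ consist of $0$ and the initial states of time-optimal solutions that have a primer with $p(T)$ and $\dot p(T)$ linearly dependent. The Appendix proves that $\dim E\le d+1$. Outside $E$, assumption (A2) holds, and Theorem 1 applies with $\kappa=1$. ∎

### C. Supporting Lemmas

#### 1. Recoverability Forces Unused Thrust

**Lemma 1.** *Let $u^\dagger$ be recoverable, let $e_0$ be a unit vector, and put*
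$$U(s)=\int_0^ss'\big(1-e_0\cdot u^\dagger(s')\big)\,ds'.$$
*If $s\le T$ and $\alpha s^2\le1$, then*
$$U(s)\ge\delta\lfloor s\rfloor_S-\delta^2-\tfrac12\alpha s^4. \tag{8}$$
*Let $e(s)$ be unit vectors with $|e(s)-e_0|\le C_0s$, and put $\mu=1-e\cdot u^\dagger$. If $\ell\le T$ and $\alpha\ell^2\le1$, then*
$$\int_0^\ell\mu\,ds\ \ge\ \int_0^\ell\frac{U(s)}{s^2}\,ds-C\delta\ \ge\ \delta\Lambda-C'\delta, \tag{9}$$
*where $C$ and $C'$ depend only on $\alpha$ and $C_0$.*

*Proof.* **Step 1: Comparing with a recovery.** The function $U$ is nonnegative and nondecreasing, so it suffices to prove (8) at $s=\sigma\in S$ with $\sigma>\delta$. The reference and the recovery have the same state at times-to-go $\sigma$ and $0$. Hence $\int_0^\sigma s(\ddot q^\dagger-\ddot q^\sigma)\,ds=0$. By (5), their gravity terms differ by at most $2\alpha s^2$. Therefore
$$U(\sigma)\ge\int_0^\sigma s(1-e_0\cdot u^\sigma)\,ds-\tfrac12\alpha\sigma^4\ge\int_{\sigma-\delta}^\sigma s\,ds-\tfrac12\alpha\sigma^4,$$
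which gives (8).

**Step 2: Allowing the direction to turn.** Since $|u^\dagger-e|^2\le2\mu$,
$$1-e_0\cdot u^\dagger=\mu+(e-e_0)\cdot(u^\dagger-e)+\tfrac12|e-e_0|^2\le\big(\sqrt\mu+C_0s/\sqrt2\big)^2.$$
Apply $(1-\theta)(a+b)^2\le a^2+b^2/\theta$ with $\theta=s/\ell$ to obtain
$$(1-s/\ell)(1-e_0\cdot u^\dagger)\le\mu+\tfrac12C_0^2s\ell .$$
The integral of the left side over $[0,\ell]$ is $\int_0^\ell(1/s-1/\ell)\,dU=\int_0^\ell U/s^2\,ds$. Now use $\ell^3=\delta$, and insert (8) on $[\delta,\ell]$. ∎

#### 2. Unused Thrust Costs Time

**Lemma 2.** *Given $C_0$, there are $s_1,C>0$, depending only on $\alpha,H,C_0$, with the following property. Let $T-t_0\le s_1$, and let $u$ and $\bar u$ steer the same state at $t_0$ to the target at $T$. Suppose $\bar u=0$ for $s<\Delta$ and $\bar u=e:=p/|p|$ for $s>\Delta$. Here $p$ is a primer along $\bar q$ with $|p(T)|=1$ and $|\dot p(T)|\le C_0$. Put*
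$$\mu=1-e\cdot u,\qquad I=\int\mu\,ds,\qquad I_1=\int s\mu\,ds .$$
*Then $|e(s)-e(0)|\le Cs$, and*
$$|\Delta-I|+\Delta^2\le CI_1,\qquad \int|u|-\int|\bar u|\ge\Delta-I. \tag{10}$$

*Proof.* For small $s_1$, equation (4) gives $p(s)=e(0)+O(s)$. This proves the first claim and shows $|p|=1+O(s)$.

The difference $x=q-\bar q$ satisfies $\ddot x=Ax+u-\bar u+r$, with $|r|\le H|x|^2/2$. Both $x$ and $\dot x$ vanish at the two ends. Multiplying by $p$ and integrating by parts gives
$$\int_0^\Delta|p|\,ds-\int|p|\mu\,ds=-\int p\cdot r\,ds .$$
We have $|u-\bar u|\le\sqrt{2\mu}+\mathbf 1_{s<\Delta}$. By (5) and Cauchy–Schwarz, $\sup|x|\le\Delta^2+2s_1\sqrt{I_1}$. Consequently
$$|\Delta-I|\le C(I_1+\Delta^2)\le Cs_1(I+\Delta).$$
For small $s_1$, this implies $\Delta\le2I$. Since $0\le\mu\le2$, we also have $I^2\le4I_1$, so $\Delta^2\le16I_1$. This proves the first inequality in (10). The second follows from $|u|\ge1-\mu$. ∎

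**Lemma 3.** *Under the assumptions of Theorem 1, let $(T_j,u_j)$ achieve the rendezvous with costs $J_j\to V_0$. Along a subsequence there are constants $C,s_2>0$ with $Cs_2\le\frac12$, and unit vector fields satisfying $|e_j(s)-e_j(0)|\le Cs$, such that*
$$J_j-V_0\ge\kappa\int_0^{s_2}(1-Cs)\,\big(1-e_j\cdot u_j\big)\,ds,\qquad s=T_j-t. \tag{11}$$

*Proof.* **Step 1: Passing to a limit.** The deadlines are bounded. Along a subsequence, $T_j\to T_*$ and $u_j\rightharpoonup u_*$. Fuel is weak-* lower semicontinuous, so $(T_*,u_*)$ is optimal. By (A2), it ends with a $\Gamma$-regular burn for some $\Gamma$. Denote its primer by $p_*$. Take $s_1\le1/\Gamma$ small enough for Lemma 2 with $C_0=2\Gamma$, and put $t_0=T_*-s_1/2$.

**Step 2: Replacing the final arc.** Let $\bar u_j$ be time-optimal from $(t_0,\xi_j(t_0))$, with arrival time $\bar T_j\le T_j$, and extend it by zero. Any weak-* limit of $\bar u_j$ steers $\xi_*(t_0)$ to the target by $T_*$. Compare this limit with $u_*$ using Lemma 2 with $\Delta=0$. We obtain $I\le Cs_1I$, so $I=0$ if $s_1$ is small. Thus $\bar u_j\rightharpoonup u_*$ and $\bar T_j\to T_*$.

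**Step 3: Identifying the primers.** Write $\bar u_j=p_j/|p_j|$ before $\bar T_j$. Normalize by $|p_j(t_0)|+|\dot p_j(t_0)|=1$, and extend $p_j$ by (4). A subsequence converges in $C^1$ to a primer $\tilde p$ along $q_*$.

The identity $\int_{t_0}^{\bar T_j}(|p_j|-p_j\cdot\bar u_j)\,dt=0$ passes to the limit. Hence $\tilde p=\varphi p_*$ with $\varphi\ge0$. Equation (4) then gives $\ddot\varphi\,p_*+2\dot\varphi\,\dot p_*=0$. Near $T_*$, the vectors $p_*$ and $\dot p_*$ are independent, so $\varphi$ is constant there. It is positive because $\tilde p$ is nontrivial. Therefore $|\dot p_j(T_j)|\le2\Gamma|p_j(T_j)|$ for large $j$. After rescaling $p_j$, Lemma 2 applies to $u_j$ and $\bar u_j$, with $\Delta=T_j-\bar T_j$.

**Step 4: Comparing costs.** Following $u_j$ until $t_0$ and then $\bar u_j$ gives an outage-free rendezvous at $T_j-\Delta$. By the definition of $V_0$, or by (A3) for a fixed deadline,
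$$J_j-V_0\ge\kappa\Delta-C\Delta^2+w_u\int_{t_0}^{T_j}(|u_j|-|\bar u_j|)\,dt\ge\kappa I-CI_1 .$$
The last inequality is (10). Its constant does not depend on $s_1$. We may therefore choose $s_1$ so that the weight $\kappa-Cs$ is at least $\kappa/2$ throughout. Restricting the integral to $s\le s_2=s_1/4$ proves (11). ∎

#### 3. A Reserve Throttle And Transverse Steering

For the rest of §IV, $(\bar q,\bar u)$ is a rendezvous at $\bar T\le T_{\max}$ that ends with a $\Gamma$-regular burn. Extend it by zero, and extend its primer by (4). Constants depend only on $d,\alpha,H,\Gamma,T_{\max}$, and $\delta$ is sufficiently small.

Put $S'=(S-c_f\delta)\cap[0,\infty)$, where the constant $c_f$ will be fixed in Lemma 7. The estimates leading to that choice are uniform in $S'$, so the choice is not circular. Define the reserve
$$m(s)=\frac{\lfloor s+10\delta\rfloor_{S'}-\lfloor s+2\delta\rfloor_{S'}}{8s}\quad(10\delta\le s\le\ell), \tag{12}$$
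and set $m=0$ elsewhere. Then $0\le m\le\frac14$. When all start times are allowed, $m=\delta/s$ on this interval.

Let $R(x)=\int_0^xsm\,ds$. For $10\delta\le x\le\ell$,
$$8R(x)=\int_{x+2\delta}^{x+10\delta}\lfloor s\rfloor_{S'}\,ds-\int_{12\delta}^{20\delta}\lfloor s\rfloor_{S'}\,ds .$$
Hence, for all $0\le x\le\ell$,
$$\delta\lfloor x+2\delta\rfloor_{S'}-20\delta^2\le R(x)\le\delta\lfloor x+10\delta\rfloor_{S'},\qquad R(x)\le2\delta x. \tag{13}$$
Integration by parts gives, for $\delta\le x\le\ell$,
$$\int_0^xm\,ds=\frac{R(x)}x+\int_0^x\frac R{s^2}\,ds\le2\delta\big(1+\ln(x/\delta)\big). \tag{14}$$

With $c=c_f+10$, we have $R(s)\le\delta\lfloor s+c\delta\rfloor_S$ and
$$\frac{\lfloor s+c\delta\rfloor_S}{s^2}\le\frac{\lfloor s+c\delta\rfloor_S}{(s+c\delta)^2}+\frac{2c\delta}{s^2}.$$
The equality in (14) therefore yields
$$M_0:=\int_0^\ell m\,ds\le\delta\Lambda(\delta,S)+(2+3c)\delta. \tag{15}$$

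From now on, measure time-to-go from $T_1=\bar T+M_0$. Fix a small $s_0\le1/\Gamma$ with $\alpha s_0^2\le1$, and let $t_0=T_1-s_0$. On $[0,s_0]$, put $e=p/|p|$ and $e_0=e(0)$, so that $\bar u=e\,\mathbf 1_{s>M_0}$.

Consider the linearization $\ddot x=Ax+h$ along $\bar q$. A velocity impulse $y$ at time-to-go $s$ changes the terminal position by $G_q(s)y$ and the terminal velocity by $G_v(s)y$. We have
$$G_q=s\,\mathrm{Id}+O(s^3),\qquad G_v=\mathrm{Id}+O(s^2),\qquad e=e_0+sn+O(s^2), \tag{16}$$
where $n\perp e_0$ and $1/(2\Gamma)\le|n|\le2\Gamma$. Write
$$Z_qh=\int G_qh\,ds,\qquad Z_vh=\int G_vh\,ds,\qquad W_\sigma=[\sigma/4,\sigma/2].$$

**Lemma 4.** *If $s_0$ is small, then for $0<\sigma\le s_0$ and $z\in\mathbb R^d$ there is an $\eta$, supported in $W_\sigma$, with $\eta(s)\perp e(s)$, $Z_q\eta=z$, and*
$$\|\eta\|_\infty\le C\Big(\frac{|z|}{\sigma^2}+\frac{|e_0\cdot z|}{\sigma^3}\Big),\qquad |Z_v\eta|\le C\sigma^2\|\eta\|_\infty. \tag{17}$$
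*It can be chosen linear in $z$ and jointly Borel in $(\sigma,s)$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $e_0^\perp$. For $y(s)\in e_0^\perp$, put
$$\eta=y-\frac{y\cdot e}{e_0\cdot e}\,e_0 .$$
Then $\eta\perp e$, $\Pi\eta=y$, and $e_0\cdot\eta=-s\,n\cdot y+O(s^2|y|)$.

Choose polynomials $\phi_0,\phi_1,\phi_2$ of degree at most two such that $\int_{1/4}^{1/2}x^j\phi_i\,dx$ is $1$ for $j=i$ and $0$ for the other $j\in\{0,1,2\}$. On $W_\sigma$, take
$$y=a_0\phi_0(s/\sigma)+a_1\phi_1(s/\sigma)-a_2\phi_2(s/\sigma)\frac n{|n|^2},$$
with $a_0,a_1\in e_0^\perp$ and $a_2\in\mathbb R$. By (16),
$$\big(\sigma^{-1}\Pi Z_v\eta,\ \sigma^{-2}\Pi Z_q\eta,\ \sigma^{-3}e_0\cdot Z_q\eta\big)=(a_0,a_1,a_2)+O(\sigma|a|).$$
For small $s_0$, this linear map has a uniformly bounded inverse. Solve for the value $(0,\sigma^{-2}\Pi z,\sigma^{-3}e_0\cdot z)$. This gives the first bound. The second follows from $\Pi Z_v\eta=0$ and $e_0\cdot\eta=O(s|\eta|)$. ∎

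#### 4. Correcting One Impulsive Error

Command $\bar u$ until $t_0$. By Grönwall's inequality, any outage set leaves a state error of at most $C\delta$ at $t_0$.

For a large constant $K$, introduce the buffer
$$b(s)=\frac18\Big(\frac\delta{s+\delta}\Big)^{3/2}+\frac{K\delta^2}{(s+\ell)^4}.$$
It satisfies $b\le\frac14$ and $\int b\le(1+K)\delta$. After $t_0$, the baseline command is
$$u_b=(1-m-b)e+\eta_0,$$
with $\eta_0$ chosen as follows.

The input $(\mathbf 1_{s<M_0}-m-b)e$ and the error at $t_0$ produce a linear terminal position error $O(\delta)$, because $\int s(\mathbf 1_{s<M_0}+m+b)\,ds=O(\delta)$. Their terminal velocity error is also $O(\delta)$, because $G_ve=e_0+O(s)$ and $\int(\mathbf 1_{s<M_0}-m)\,ds=0$. Use Lemma 4 with $\sigma=s_0$ to choose $\eta_0=O(\delta)$ cancelling the position error.

Thus the baseline has zero terminal position and $O(\delta)$ terminal velocity in the linearization. Also $4|\eta_0|^2\le b/2$, since $b$ is bounded below by a positive multiple of $\delta^{3/2}$.

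Call $\sigma$ *covered* if $\sigma\in S'+[-\delta,0]$. Put $\varepsilon=\delta^{7/5}$. Define $\rho(\sigma)=\delta+\varepsilon$ for covered $\sigma$, and $\rho(\sigma)=\varepsilon$ otherwise.

**Lemma 5.** *The constant $K$ can be chosen so that the following holds. For every $\sigma\in(0,s_0]$ and $|y|\le\rho(\sigma)$, there is a correction $h=h_{\sigma,y}$, jointly Borel and zero for $s>\sigma-\delta$, such that*

1. *$|u_b+h|\le1$ and $\int|u_b+h|\,ds\le s_0-M_0+C\delta$;*
2. *$\int s|h|\,ds\le C\delta$;*
3. *$|G_q(\sigma)y+Z_qh|\le C\delta^2$ and $|G_v(\sigma)y+Z_vh|\le C\delta$.*

*The first conclusion also holds for $h=0$.*

*Proof.* We construct $h=ge+\eta$, with $g\ge-\frac14$ and $\eta\perp e$. The component of $u_b+h$ along $e$ is then at least $\frac14$. Hence
$$|u_b+h|\le1-m-b+g+2|\eta_0+\eta|^2\le1-m-\tfrac b2+g+4|\eta|^2 .$$
For the first conclusion, it suffices to have
$$g+4|\eta|^2\le m+\tfrac b2,\qquad \int(g+4|\eta|^2)\,ds\le C\delta. \tag{18}$$
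In Steps 2 and 3, the constants $C$ are independent of $K$.

**Step 1: Late errors, $\sigma\le K\delta$.** Take $h=0$. All conclusions follow from (16) and (18).

**Step 2: Early errors, $\sigma>\ell$.** Take $g=0$, and apply Lemma 4 with $z=-G_q(\sigma)y$. Then $\|\eta\|_\infty\le C\delta/\sigma^2$. On $W_\sigma$ we have $b\ge K\delta^2/(6\sigma^4)$, so the first condition in (18) holds for large $K$. Moreover,
$$\int|\eta|^2\le C\delta^2/\sigma^3\le C\delta,\qquad \int s|\eta|\le C\delta,\qquad |Z_v\eta|\le C\delta .$$
This proves all three conclusions.

**Step 3: Intermediate errors, $K\delta<\sigma\le\ell$.** Put $\lambda=\ln(\sigma/\delta)$ and
$$a(s)=e_0\cdot G_q(s)e(s)=s+O(s^3).$$
The required axial displacement is $\zeta=-e_0\cdot G_q(\sigma)y$. Since $\sigma^3\le\delta$, it satisfies $|\zeta|\le\rho(\sigma)\sigma+C\delta^2$.

Let $M=\int_0^{\sigma-\delta}m\,ds$. By (14), $M\le C\delta\lambda$, so $8M\le\sigma/4$ for large $K$. Define
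$$g_1=m\,\mathbf 1_{[0,\sigma-\delta]}-\tfrac18\mathbf 1_{[0,8M]} .$$
This uses the reserve and removes the excess velocity change just before arrival: $\int g_1=0$. If $\sigma$ is covered, then $\lfloor\sigma+\delta\rfloor_{S'}\ge\sigma$, and (13) gives
$$\int ag_1\,ds=R(\sigma-\delta)+O(\delta\sigma^3+M^2)=\delta\sigma+O(\delta^2\lambda^2).$$

For covered $\sigma$, set $\gamma=\min\{1,\max(\zeta,0)/(\delta\sigma)\}$. Otherwise set $\gamma=0$. In both cases the residual $\zeta'=\zeta-\gamma\int ag_1$ satisfies
$$-C\delta\sigma\le\zeta'\le\varepsilon\sigma+C\delta^2\lambda^2 .$$
Define
$$g=\gamma g_1+\beta\mathbf 1_{W_\sigma},\qquad \beta=\zeta'\Big/\int_{W_\sigma}a\,ds .$$
Then
$$|\beta|\le C\delta/\sigma,\qquad \beta\le C\big(\varepsilon/\sigma+\delta^2\lambda^2/\sigma^2\big).$$
It follows that $g\ge-\frac18-C/K\ge-\frac14$, that $|\int g|\le C\delta$, and that $\int s|g|\le C\delta\sigma$.

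The remaining displacement $z=-G_q(\sigma)y-Z_q(ge)$ is orthogonal to $e_0$ and has length at most $C\delta\sigma$. Lemma 4 supplies it with $\|\eta\|_\infty\le C\delta/\sigma$. On $W_\sigma$ we have $b\ge\frac18(\delta/\sigma)^{3/2}$. For $K\ge\exp(4)$, the bounds $K\delta<\sigma\le\delta^{1/3}$ give
$$\beta+4|\eta|^2\le C\big(\delta^{1/15}+K^{-1/2}\ln^2K\big)(\delta/\sigma)^{3/2}.$$
This is at most $b/2$ for large $K$ and small $\delta$. Since $\gamma g_1\le m$, the first condition in (18) holds. The second holds because $\int|\eta|^2\le C\delta^2/\sigma\le C\delta$.

Finally, $\int s|h|\le C\delta\sigma$, the position error is cancelled exactly, and
$$Z_vh=e_0\int g+O\Big(\int s|g|\Big)+Z_v\eta=O(\delta).$$
This proves the remaining conclusions. ∎

#### 5. Exact Arrival Under Arbitrarily Many Outages

**Lemma 6.** *Fix $B$. For small $\delta$, any state with $\max(|q|^{1/2},|\dot q|)\le B\delta$ can be steered causally to the target within time $(20B+100)\delta$, despite outages of total duration $\delta$.*

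*Proof.* Proceed in stages. At the start of stage $j$, put $\nu_j=\max(|q|^{1/2},|\dot q|)$, and stop if $\nu_j=0$. Otherwise let $q_c$ be the cubic joining the current state to the target in time $10\nu_j$. Its acceleration is at most $6/10^2+4/10<\frac12$.

During this stage, command $u_c=\ddot q_c-f(t,q)$. It is admissible while $|f|\le\frac12$, and $\ddot q-\ddot q_c=-\mathbf 1_Ou_c$. Suppose the stage contains outage time $o_j\le10\nu_j$. At its end, $|\dot q|\le o_j$ and $|q|\le10\nu_jo_j$. Hence
$$\nu_{j+1}\le\sqrt{10\nu_jo_j}\le\tfrac12\nu_j+5o_j .$$
Summing gives $\sum_j\nu_j\le2B\delta+10\delta$. Thus the stages end within the claimed time, and the state converges to zero. Over this time $|q|=O(\delta^2)$, so the condition $|f|\le\frac12$ never fails. ∎

**Lemma 7.** *There is a delay $D\le\delta\Lambda(\delta,S)+C\delta$ and a policy with deadline $\bar T+D$ whose fuel is at most $\int|\bar u|+C\delta$ for every outage set. The delay depends only on $\delta,S,d,\alpha,H,\Gamma,T_{\max}$.*

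*Proof.* Put $D=M_0+c_f\delta$, so the deadline is $T_1+c_f\delta$. By the definition of $S'$, every possible outage time in $[t_0,T_1]$ is covered.

**Step 1: Defining the command.** For a command $u_c$, the deviation $x=q-\bar q$ obeys exactly
$$\ddot x=Ax+(u_c-\bar u)+w,\qquad w=-\mathbf 1_Ou_c+r,\qquad |r|\le\tfrac H2|x|^2 .$$
The past values of $w$ are known from the past state and outages. Write $w(\sigma)=\theta(\sigma)y(\sigma)$, where $\theta=|w|/\rho$ and $|y|\le\rho$, with $y=0$ where $w=0$. Command
$$u_c(s)=u_b(s)+\int_s^{s_0}\theta(\sigma)\,h_{\sigma,y(\sigma)}(s)\,d\sigma. \tag{19}$$
Each correction starts at least $\delta$ after the error that causes it. Equation (19) therefore defines a causal command successively on intervals of length $\delta$.

**Step 2: Proving admissibility.** Let $\Theta(s)=\int_s^{s_0}\theta\,d\sigma$. While $\Theta\le1$, the command is a convex combination of $u_b$ and the controls $u_b+h_{\sigma,y(\sigma)}$. Hence $|u_c|\le1$.

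Up to that time, the integrals of $s|u_b-\bar u|$, $s|u_c-u_b|$, and $s|w|$ are all $O(\delta)$. The error at $t_0$ is also $O(\delta)$. Estimate (5) gives $|x|\le C\delta$, and therefore $|r|\le C\delta^2$. Since outage times are covered,
$$\Theta\le\frac\delta{\delta+\varepsilon}+\frac{C\delta^2}\varepsilon=\frac1{1+\delta^{2/5}}+C\delta^{3/5}<1 .$$
Thus $\Theta$ never reaches one, and the command is admissible up to $T_1$.

**Step 3: Reaching the target.** By Fubini's theorem, the state at $T_1$ is the baseline linear response plus the $\theta$-weighted integral of the residuals in Lemma 5(3). Hence
$$\max\big(|q(T_1)|^{1/2},|\dot q(T_1)|\big)\le B\delta,$$
with $B$ independent of $S'$. Fix $c_f=20B+100$, and finish with Lemma 6.

By convexity and Lemma 5(1), the fuel used on $[t_0,T_1]$ is at most $s_0-M_0+C\delta$. The nominal fuel on this interval is $s_0-M_0$. Before $t_0$, the policy uses no more than the nominal fuel, and after $T_1$ it uses at most $c_f\delta$. The bound on $D$ is (15). ∎

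## V. Consequences For Missed Thrust Design

Both corollaries below are under the assumptions of Theorem 1.

### A. Number And Placement Of Scenarios

**Corollary 1.** *Among sets of at most $N$ start times,*
$$\max_S\Lambda(\delta,S)=N\big(1-\exp(-L/N)\big),$$
*attained by the geometric grid $\sigma_k=\delta\exp((k-1)L/N)$, $1\le k\le N$. Consequently, the optimal cost for $N$ well-chosen scenarios matches the fully robust cost within $O(\delta)$ if and only if $L^2/N$ stays bounded as $\delta\to0$. A uniform grid of spacing $h\in[\delta,\ell]$ has $\Lambda=\ln(\ell/h)+O(1)$, and achieves that accuracy only if $h=O(\delta)$.*

*Proof.* Points above $\ell$ do not contribute. Moving a point from below $\delta$ up to $\delta$ cannot decrease $\Lambda$. For $\delta\le\sigma_1\le\dots\le\sigma_N\le\sigma_{N+1}=\ell$,
$$\Lambda=\sum_{k=1}^N\big(1-\sigma_k/\sigma_{k+1}\big).$$
The logarithms of the ratios $\sigma_{k+1}/\sigma_k$ sum to at most $L$. Concavity of $1-\exp(-x)$ gives the maximum. Its difference from $L$ is comparable to $\min(L,L^2/N)$, so (6) gives the second claim.

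For the uniform grid $\{0,h,2h,\dots\}$, we have $\lfloor s\rfloor_S=0$ below $h$ and $s-h\le\lfloor s\rfloor_S\le s$ above it. Insert these bounds in (3). ∎

In particular, any bounded number of scenarios detects only an $O(\delta)$ penalty, a vanishing fraction of the true one. The corollary concerns optimal costs. It does not assert that a reference designed on a finite grid survives outages between grid points.

### B. Throttle Profiles, Duty Cycles And Coasts

**Corollary 2.** *Let $S=[0,\infty)$, and consider recoverable references as $\delta\to0$.*

*(a) If their costs are within $O(\delta)$ of $V_{\rm one}$, there are unit vectors $e_0=e_0(\delta)$ such that*
$$\int_0^s(1-e_0\cdot u^\dagger)\,ds'=\delta\ln(s/\delta)+O(\delta)$$
*uniformly for $\delta\le s\le\ell/2$.*

*(b) Fix $c_0>0$. Suppose each reference ends with a burn at constant throttle, of duration at least $c_0$ and slew rate at most $1/c_0$, followed by a coast to the deadline. Then $J\ge V_0+c\,\delta^{2/3}$ for some $c>0$, however the throttle and coast duration are chosen.*

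*Proof.* (a) It suffices to show that every sequence has a subsequence satisfying the estimate. Along a subsequence, (7), (9), and (11) give $\int_0^\ell U/s^2\,ds\le\delta L+O(\delta)$.

By (8), the function $U/s^2-\delta/s+\delta^2/s^2+\alpha s^2/2$ is nonnegative. Its integral over $[\delta,\ell]$, and hence over every subinterval, is $O(\delta)$. Together with $U\le s^2$, this gives
$$\int_0^s\frac{U(x)}{x^2}\,dx=\delta\ln(s/\delta)+O(\delta)\qquad(\delta\le s\le\ell).$$
For $s\le\ell/2$, monotonicity gives $U(s)/s\le2\int_s^{2s}U(x)x^{-2}\,dx=O(\delta)$. The integral in (a) equals $U(s)/s+\int_0^sU(x)x^{-2}\,dx$.

(b) Suppose $J-V_0=o(\delta^{2/3})$ along a sequence. Write the throttle as $1-\chi$ and the coast duration as $\tau$. Since $1-e_j\cdot u^\dagger\ge1-|u^\dagger|$, Lemma 3 gives $\chi+\tau=o(\delta^{2/3})$ along a subsequence.

Take $e_0$ to be the last thrust direction. For $s\le c_0$,
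$$U(s)\le\tfrac12\tau^2+\tfrac12\chi s^2+Cs^4 .$$
At $s=a\ell$, comparison with (8) gives $(a-Ca^4)\delta^{4/3}\le o(\delta^{4/3})$. This is false for a small fixed $a>0$. ∎

Part (a) shows that the taper $1-\delta/s$ is forced, in an integrated sense. Part (b) includes flying the outage-free optimum and merely postponing the deadline.

### C. Relative Spacecraft Motion

Rotating the Hill frame back to inertial axes removes the Coriolis, centrifugal, and Euler terms without changing $|u|$. The circular and eccentric relative-motion problems of [12], with a bound on thrust magnitude, then have the form (1). For the linear Clohessy–Wiltshire and Tschauner–Hempel equations, (A1) holds globally, so Theorem 2 applies directly.

For polynomial corrections or point-mass gravity, one can confine the motion to a closed region and extend $f$ outside it to satisfy (A1). Theorem 1 remains valid if the region's interior contains the target and all optimal outage-free trajectories. Indeed, the policy stays within $O(\delta)$ of $\bar q$, and the replacement arcs in Lemma 3 stay within $s_1^2$ of the target.

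The turning assumption cannot be dropped. Take $f=0$ and a rest-to-rest minimum-time transfer, whose final burn has constant direction $e_0$ and duration $T_0/2$. For a reference recoverable at all start times, with deadline $T_0+\Delta$, put $s_*=T_0/2+\Delta$ and $p=(1-s/s_*)e_0$. Integration by parts as in Lemma 2, followed by (8), gives
$$\Delta\ge\int(|p|-p\cdot u^\dagger)\,ds\ge\int_0^{s_*}\frac U{s^2}\,ds\ge\delta\ln(s_*/\delta)-\delta .$$
The coefficient for this straight transfer is therefore at least $1$.

## VI. Conclusion

Under (A1)–(A3) as applicable, protection against missed thrust of total duration $\delta$ costs $\frac23\kappa\delta\ln(1/\delta)+O(\delta)$. For minimum time, (A1) suffices for almost every feasible initial state. The leading cost arises from a throttle reserve held between times-to-go $\delta$ and $\delta^{1/3}$. Splitting the outage into many events does not change that term, and a geometric grid of order $\ln^2(1/\delta)$ scenarios reproduces the optimal cost within $O(\delta)$.

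These results are asymptotic. The constant in $O(\delta)$ depends on the transfer and has not been evaluated, and it may be comparable to the logarithm for realistic outages. The analysis assumes exact state knowledge, a constant acceleration bound, and an exact rendezvous. Variable mass, flyby targets, and random outage models remain to be treated.

## Appendix: Dimension Of The Exceptional Set

Fix $T_{\max}$, and consider solutions of (1) and (4) with $u=p/|p|$ and $\xi(T)=0$, where $T\le T_{\max}$. If $p(T)$ and $\dot p(T)$ are dependent, a positive rescaling gives
$$(p(T),\dot p(T))=(v\cos\vartheta,\ v\sin\vartheta),\qquad |v|=1 .$$
The parameters $(T,v,\vartheta)$ range over a compact manifold with boundary of dimension $d+1$. The states and primers of these solutions are uniformly bounded. By (4), $|p|+|\dot p|\ge c>0$ uniformly as well.

Take two such solutions whose parameters differ by at most $\epsilon<1/3$, and put $\lambda=\ln(1/\epsilon)$. At the earlier of their terminal times, their states, primers, and primer derivatives differ by $O(\epsilon)$. Measure $s$ backward from that time, and set
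$$P(s)=\epsilon+\max_{[0,s]}|p_1-p_2| .$$
Then
$$|u_1-u_2|\le\frac{2P}{\max(\epsilon,|p_1|)} .$$

On every interval of a sufficiently small fixed length, either $|p_1|\ge c/4$, or the component of $p_1$ in some fixed direction is monotone with slope at least $c/4$. It follows that
$$\int\frac{ds}{\max(\epsilon,|p_1|)}\le C\lambda .$$
Grönwall's inequality now gives $|\xi_1-\xi_2|(s)\le C\lambda P(s)$. By (4) and (A1), we also have $|\ddot p_1-\ddot p_2|\le C\lambda P$. Integrating twice yields
$$P(s)\le C\epsilon+C\lambda\int_0^s(s-s')P(s')\,ds',$$
and therefore $P(s)\le C\epsilon\cosh(s\sqrt{C\lambda})$.

The two initial states thus differ by at most $C\epsilon\lambda\exp(C\sqrt\lambda)=\epsilon^{1-o(1)}$. The initial states of all these solutions can be covered by $O(\epsilon^{-(d+1)})$ sets of that diameter, so they form a set of Hausdorff dimension at most $d+1$. Taking the union over integer values of $T_{\max}$ proves $\dim E\le d+1$. ∎
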